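# On Multi-player Bandit Problems with an Unknown Number of Players in Abruptly Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-player bandits in which the players cannot communicate or sense collisions, and each player knows its own index but not the size of the team. For a horizon $T$, at most $\Upsilon$ breakpoints, a minimum gap $\Delta$ and a fixed number of arms, we show that the minimax group regret is
$$\sqrt{\Upsilon T}+\min\{\Upsilon/\Delta^2,\ \Upsilon^{1/3}T^{2/3}\}$$
up to logarithmic factors. Without a gap assumption, it is $\Upsilon^{1/3}T^{2/3}$ up to a constant. The second term is the cost of reacting to a change simultaneously. The two algorithms that give the upper bounds make the players collide on purpose, although no player ever observes a collision.

## I. Introduction

A device that shares a set of channels can be given a priority index when it is deployed. It often cannot be told how many devices will be deployed after it. If it can neither communicate nor sense collisions, it can never find out, so its policy must work for every team size.

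Wei and Srivastava [1] proposed two algorithms for the multi-player multiarmed bandit (MAB) problem with abrupt changes. In RR-SW-UCB#, the $M$ players rotate through the $M$ best arms, which requires knowing $M$. In SW-DLP, which builds on the prioritized policy of Gai and Krishnamachari [2], player $k$ tracks the $k$-th best arm and never uses $M$. Both algorithms receive the same regret bound. This raises the question studied here: *what does it cost not to know the number of players?*

When collisions affect the feedback, players can use them to count one another or to exchange messages [3], [4]. For a known team size, square-root regret is attainable without any collisions in stationary environments [5], [6], and without collision information in adversarial ones [7]. The lower bounds on coordination in [5], [8] move the mean rewards continuously and assume that the players observe independent samples. In the model of [1], neither device is available: the gap assumption forbids near-ties, and colliding players observe the same sample. An inverse-square cost for low-priority players is known in stationary matching markets [9], where it is caused by exploration. The cost found here is caused by the unknown time of a change.

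For a single player, regret of order $\sqrt{\Upsilon T}$ is attainable up to logarithms for every gap [10], and a square-root lower bound appears in [11]. We borrow two further single-player ideas. One is to test for changes at several scales [12]. The other is to skip observations in proportion to the overshoot of a CUSUM statistic [13].

We make three contributions. First, we prove a lower bound by a martingale argument that allows adaptively shared samples. Second, we give a deterministic algorithm that is optimal up to constants both for a fixed gap and with no gap. Third, we give an algorithm with a shared random seed that is optimal up to logarithms in between.

Section II states the problem and the main result. Section III contains the lower bounds, Sections IV and V contain the algorithms, and Section VI concludes.

## II. Background & Problem Description

### A. The multi-player MAB problem with unknown team size

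There are $N\ge2$ arms. The reward vectors $r(t)\in[0,1]^N$, $t\le T$, are independent over time. Their laws are fixed in advance, and their means are $\mu(t)$. A *breakpoint* is round $1$ or a round $t$ with $\mu(t)\ne\mu(t-1)$. The class $\mathcal E(\Upsilon,\Delta)$ contains the environments with at most $\Upsilon$ breakpoints and $|\mu_i(t)-\mu_j(t)|\ge\Delta$ for all $t$ and $i\ne j$. We allow $\Delta=0$, assume $3\le\Upsilon\le T$, and write $L=T/\Upsilon$.

As in [1], player $k$ selects an arm $s_k(t)$ and observes $r_{s_k(t)}(t)$ whether or not it collides. It earns this reward only if it is alone on the arm.

A policy consists of rules $\rho_1,\dots,\rho_N$. Rule $\rho_k$ may use $N,T,\Upsilon,\Delta$, the history of player $k$, and a seed that is common to all players and independent of the rewards. *Team $M$* consists of players $1,\dots,M$, and the rules do not depend on $M$. Its expected group regret is
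$$R_M=\sum_{t=1}^T\Big(\max_{|A|=M}\sum_{i\in A}\mu_i(t)-\mathbb E\sum_{k=1}^M\mu_{s_k(t)}(t)\,\mathbf 1\{s_l(t)\ne s_k(t)\text{ for all }l\le M,\ l\ne k\}\Big).$$
Each round contributes between $0$ and $M$. Observations do not depend on the actions of others, so we may run all $N$ rules on the same rewards and evaluate every team on that run. Define
$$\bar R_M=\sup_{\mathcal E(\Upsilon,\Delta)}R_M,\qquad R^*=\inf_\rho\max_{M\le N}\bar R_M .$$
Throughout, $c$ and $C$ denote positive constants that depend only on $N$.

### B. Known bounds and the main result

With an optimized window length, the analysis in [1] gives a bound of order $\sqrt{\Upsilon T\ln T}/\Delta$. If the team size is known to be $N$, the regret is zero. If it is known to be $1$, the regret is at most $C\sqrt{\Upsilon T\ln T}$ for every $\Delta$ [10]. Our lower bound already applies when these are the only two possible sizes. Let
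$$\Psi=\sqrt{\Upsilon T}+\min\{\Upsilon/\Delta^2,\ \Upsilon^{1/3}T^{2/3}\}.$$

**Theorem 1.** *For $0\le\Delta\le1/(8N)$,*
$$c\,\Psi/\ln T\le R^*\le C\,\Psi\ln^6T .$$
*Moreover, $R^*=\Theta(\Upsilon^{1/3}T^{2/3})$ for $\Delta=0$, and $R^*=\Theta(\sqrt{\Upsilon T})$ for each fixed $\Delta>0$ in this range.*

Theorem 1 follows from Theorems 3, 4 and 6. With $\Upsilon=T^\nu$, as in [1], it gives three regimes.

| Gap | $R^*$ up to logarithms |
|---|---|
| $\Delta\ge T^{-(1-\nu)/4}$ | $T^{(1+\nu)/2}$ |
| $T^{-(1-\nu)/3}\le\Delta\le T^{-(1-\nu)/4}$ | $T^\nu/\Delta^2$ |
| $\Delta\le T^{-(1-\nu)/3}$ | $T^{(2+\nu)/3}$ |

## III. Lower Bounds in the Abruptly-Changing Environment

### A. The hard instances

Fix a policy, two team sizes $M<M'$, and $0<\delta\le1/(8N)$. Put $p_\pm=\frac12\pm\delta$. One arm $b$ is Bernoulli with mean in $[p_-,p_+]$. The other arms are deterministic:

- one arm pays $\frac12$;
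- $M-1$ arms pay $\frac12+2\delta,\dots,\frac12+M\delta$;
- $M'-M-1$ arms pay $\frac12-2\delta,\dots,\frac12-(M'-M)\delta$;
- $N-M'$ arms pay $0,\delta,\dots,(N-M'-1)\delta$.

When $b$ has mean $p_-$ or $p_+$, all gaps are at least $\delta$.

Consider a block of $n$ rounds, numbered $1,\dots,n$, with the environment before it fixed. Let $f_t$ indicate that one of players $1,\dots,M$ selects $b$. Let $e_t$ indicate that one of players $M+1,\dots,M'$ does. Set
$$F=\frac1n\sum_tf_t,\qquad G=\frac1n\sum_t(1-e_t),\qquad K=\#\{t:f_t=e_t\}.$$
Then $|F-G|\le K/n$.

When $f_t=e_t$, team $M'$ earns nothing from $b$. It therefore loses at least $K/4$ in the block. Team $M$ loses at least $\delta nF$ if the mean of $b$ is $p_-$ throughout, and at least $\delta n(1-F)$ if it is $p_+$ throughout.

Write $\mathbb E^p$ when $b$ has mean $p$ throughout the block. For $\theta\in\{0,\dots,n\}$, write $\mathbb E_\theta$ when its mean is $p_-$ for $t\le\theta$ and $p_+$ afterwards. For comparison, we also consider the *private-noise variant*, in which each player observes its own independent draw from the arm it selects.

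### B. Analysis of the hard instances

**Lemma 2.** *Suppose that $\mathbb E^{p_+}F-\mathbb E^{p_-}F\ge\frac12$. Then*

*(i) $1+2\max_\theta\mathbb E_\theta K\ge\big(2560\,\delta^2\ln(1+n)\big)^{-1}$;*

*(ii) $\mathbb E^pK\ge(320\,\delta^2)^{-1}$ for some $p\in[p_-,p_+]$.*

*In the private-noise variant, the same hypothesis implies*

*(iii) $\mathbb E^pK\ge c\sqrt n/\delta$ for some $p\in[p_-,p_+]$.*

*Proof.* **Step 1: two martingales.** Let $X_t$ be the reward of $b$. Let $\mathcal F_t$ be generated by the seed, all rewards before the block, and $X_1,\dots,X_t$. For a given $p$, define
$$u_t=\mathbb E^p[F\mid\mathcal F_t],\qquad v_t=\mathbb E^p[G\mid\mathcal F_t],\qquad w_t=u_t-v_t .$$
Since $X_t$ is binary, their increments are $\alpha_t(X_t-p)$, $\beta_t(X_t-p)$ and $\gamma_t(X_t-p)$, where $\alpha_t,\beta_t$ are $\mathcal F_{t-1}$-measurable and $\gamma_t=\alpha_t-\beta_t$.

If $f_t=0$, none of the first $M$ players sees $X_t$. Flipping $X_t$ then leaves $F$ unchanged, so $\alpha_t=0$. Likewise, $\beta_t=0$ if $e_t=0$. Hence $|\alpha_t|\le|\gamma_t|+|\alpha_t|\mathbf 1\{f_t=e_t=1\}$. Under any of our laws, the Cauchy–Schwarz inequality gives
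$$\mathbb E\sum_t|\alpha_t|\le\mathbb E\sum_t|\gamma_t|+\Big(\mathbb EK\cdot\mathbb E\sum_t\alpha_t^2\Big)^{1/2}.\tag{1}$$

**Step 2: common samples are not enough.** For (i), take $p=p_+$ in Step 1, and put
$$\kappa=\max_\theta\mathbb E_\theta K,\qquad A=\mathbb E_n\sum_t|\alpha_t|,\qquad\Gamma=\mathbb E_n\sum_t|\gamma_t| .$$
We may assume $\kappa\delta^2\le2^{-11}$, since otherwise (i) holds.

Under $\mathbb E_n$, the variable $X_t-p_+$ has conditional mean $-2\delta$ and modulus at least $\frac14$. Since $\mathbb E_n[u_0-u_n]\ge\frac12$, we get $\delta A\ge\frac14$. As $u_t\in[0,1]$,
$$\frac1{16}\mathbb E_n\sum_t\alpha_t^2\le\mathbb E_n\Big[u_n^2-u_0^2-2\sum_tu_{t-1}(u_t-u_{t-1})\Big]\le1+4\delta A\le32\,\delta^2A^2 .$$
The last term in (1) is thus at most $A\sqrt{512\kappa\delta^2}\le A/2$. It follows that
$$\delta\Gamma\ge\tfrac18.\tag{2}$$

**Step 3: the two martingales stay close.** The laws with $\theta=t$ and $\theta=n$ agree on $\mathcal F_t$, and $w_t=\mathbb E_t[F-G\mid\mathcal F_t]$. Therefore
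$$\mathbb E_n|w_t|\le\mathbb E_t|F-G|\le\kappa/n,\qquad 0\le t\le n.\tag{3}$$
Let $\phi(0)=\phi'(0)=0$ and $\phi''(x)=1/(n^{-1}+|x|)$. On $[-1,1]$ we have $0\le\phi\le\ell$ and $|\phi'|\le\ell$, where $\ell=\ln(1+n)$. With $q_t=n^{-1}+|w_{t-1}|+|w_t|$, Taylor's theorem gives
$$\phi(w_t)-\phi(w_{t-1})\ge\phi'(w_{t-1})\gamma_t(X_t-p_+)+\frac{\gamma_t^2}{32q_t}.$$
Summing, taking expectations and using (2),
$$\mathbb E_n\sum_t\frac{\gamma_t^2}{q_t}\le32\,\ell\,(1+2\delta\Gamma)\le2560\,\ell\,\delta^2\Gamma^2 .$$
By (3), $\mathbb E_n\sum_tq_t\le1+2\kappa$. Cauchy–Schwarz now yields $\Gamma^2\le(1+2\kappa)\,2560\,\ell\,\delta^2\Gamma^2$. Since $0<\Gamma<\infty$, this proves (i).

**Step 4: proof of (ii).** For $p\in[p_-,p_+]$ we have $p(1-p)\ge\frac15$. Use the martingales of Step 1 for this $p$. Orthogonality of their increments gives
$$\mathbb E^p\sum_t\alpha_t^2\le5,\qquad\mathbb E^p\sum_t\gamma_t^2\le5\,\mathbb E^p(F-G)^2\le5\,\mathbb E^pK/n .$$
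Differentiating the product measure and applying (1),
$$\frac{d}{dp}\mathbb E^pF=\frac{\mathbb E^p\big[F\sum_t(X_t-p)\big]}{p(1-p)}=\mathbb E^p\sum_t\alpha_t\le2\sqrt{5\,\mathbb E^pK}.$$
The derivative is at least $1/(4\delta)$ at some $p$, which proves (ii).

**Step 5: proof of (iii).** This is a continuity argument of the kind used in [5], [8] and for replicable coin testing [14]. Given the seed, $f_t$ and $e_t$ are now independent. With $a_t(p)=\mathbb P^p(f_t=1\mid\text{seed})$, it follows that $\mathbb P^p(f_t=e_t\mid\text{seed})\ge a_t(1-a_t)$.

At most $Mn$ Bernoulli($p$) variables affect $f_t$. Differentiation and Cauchy–Schwarz give $|a_t'|\le\sqrt{5Mn}$. The function $\psi(a)=3a^2-2a^3$ satisfies $\psi'(a)=6a(1-a)$ and $|\psi(a)-a|\le\frac18$ on $[0,1]$. Thus $\frac1n\sum_t\mathbb E\,\psi(a_t(p))$ increases by at least $\frac14$ over $[p_-,p_+]$, while its derivative is at most $6\sqrt{5Mn}\;\mathbb E^pK/n$. This proves (iii). ∎

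**Theorem 3.** *For every policy, all $M<M'$ and $0\le\Delta\le1/(8N)$:*

*(i) $\bar R_M\ge c\sqrt{\Upsilon T}$ and $\bar R_M+\bar R_{M'}\ge c\,\Psi/\ln T$.*

*(ii) If $\Delta=0$, then either $\bar R_M>T/(136N)$ or $\bar R_M^2\,\bar R_{M'}\ge c\,\Upsilon T^2$. In both cases, $\bar R_M+\bar R_{M'}\ge c\,\Upsilon^{1/3}T^{2/3}$.*

*(iii) In the private-noise variant with $\Delta=0$, $\bar R_M+\bar R_{M'}\ge c\,\Upsilon^{1/4}T^{3/4}$.*

*Proof.* Use $B=\lfloor\Upsilon/3\rfloor\ge\Upsilon/5$ blocks of length $n=\lfloor T/B\rfloor$. Then $L\le n\le5L$ and $Bn\ge T/2$. We choose the means deterministically, one block at a time, with at most three breakpoints per block. Leftover rounds keep the last means. Later choices do not affect the regret of earlier blocks.

**Step 1.** We hide a change in a short window, as in [11]. Take $\delta=1/(8N)$ and let $b$ pay $\frac14$ deterministically. Mark $h=\lfloor\sqrt n\rfloor$ disjoint windows of length $h$ in the block.

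If team $M$ visits $b$ in each window with probability at least $\frac12$, it loses at least $h/8$. Otherwise, raise the reward of $b$ to $1$ on a window that is missed with probability above $\frac12$. That window is missed with the same probability as before, so the loss is at least $h/4$. Hence $\bar R_M\ge Bh/8\ge c\sqrt{\Upsilon T}$.

**Step 2.** Return to the instances of Section III-A. If the hypothesis of Lemma 2 fails in a block, one of the constant means $p_\pm$ costs team $M$ at least $\delta n/4$ there. If it holds, we use the instance supplied by the lemma, which costs team $M'$ at least $\mathbb EK/4$.

For (i), take $\delta=\max\{\Delta,n^{-1/3}/(8N)\}$, so that $\delta n\ge c\,\delta^{-2}$. Lemma 2(i) uses only the means $p_\pm$, so the environment lies in $\mathcal E(\Upsilon,\Delta)$. We obtain
$$\bar R_M+\bar R_{M'}\ge c\,\Upsilon\min\{\Delta^{-2},L^{2/3}\}/\ln T-\Upsilon .$$
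Step 1 absorbs the last term, since $\sqrt{\Upsilon T}\ge\Upsilon$.

For (ii), suppose $\bar R_M\le T/(136N)$ and take $\delta=17\bar R_M/T$. If the hypothesis of the lemma failed in half of the blocks, team $M$ would lose at least $\delta T/16>\bar R_M$. So Lemma 2(ii) applies in at least half of them, and $\bar R_{M'}\ge c\,\Upsilon/\delta^2$.

For (iii), take $\delta=n^{-1/4}/(8N)$ and use Lemma 2(iii). ∎

**Remark 1** (*Where the cost comes from*). Suppose the breakpoints in the instances of Lemma 2(i) were announced. Players $M$ and $M+1$ could alternate between $b$ and the arm paying $\frac12$ for $O(\delta^{-2}\ln T)$ rounds, and then decide separately. This costs only $O(\delta^{-1}\ln T)$ per breakpoint. On these instances, the inverse-square cost is therefore due to the unknown timing.

Theorem 3(ii) also shows that the team sizes are in conflict. A policy with gap-free regret $\tilde O(\sqrt{\Upsilon T})$ for one team has regret $\tilde\Omega(T)$ once another player joins, whatever the newcomer does.

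## IV. The Joint CUSUM Algorithm

### A. The J-CUSUM algorithm

Players who select the same arm at the same time earn nothing, but they obtain identical data. Joint CUSUM (J-CUSUM) uses only such data, so its players always agree. Its timer adapts the skipping rule of [13].

**Algorithm 1 (J-CUSUM, player $k$).** Let $H=\lceil H_0\rceil$, where $H_0=\min\{L^{1/3},(L/\Delta)^{1/4}\}$. For every pair of arms $i<j$, keep a score $Z_{ij}$ and a timer, both initially zero. Repeat the following.

1. *Probe* each pair whose timer is zero, in lexicographic order. To probe, select $i$ and then $j$, and let $Y$ be the first observation minus the second. Replace $Z_{ij}$ by $Z_{ij}+Y$ clipped to $[-H,H]$. Set the timer to $H+\lceil H^2o\rceil$, where $o\in[0,1]$ is the amount clipped.
2. Orient each pair as $i\to j$ if $Z_{ij}\ge0$, and as $j\to i$ otherwise. By Rédei's theorem, this tournament has a directed Hamiltonian path. Choose one by a fixed rule.
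3. *Exploit* for one round by selecting the $k$-th arm of the path. Decrease every timer by one.

### B. Analysis of J-CUSUM

**Theorem 4.** *For every $M$, J-CUSUM satisfies*
$$\bar R_M\le44MN^2\min\big\{\sqrt{\Upsilon T/\Delta},\ \Upsilon^{1/3}T^{2/3}\big\}.$$

*Proof.* All players compute the same path, so exploitation rounds have no collisions. A later arm on the path exceeds an earlier one by at most the sum of the gaps of the wrongly oriented pairs. An exploitation round therefore costs at most $M$ times this sum. A probe costs at most $2M$.

**Step 1.** Fix a pair and a maximal stationary interval of length $\tau$. By symmetry, assume $g=\mu_i-\mu_j\ge0$, so that a wrong orientation requires $Z\le0$. Let $W$ count the exploitation rounds of the interval with $Z\le0$.

Number the probes of this pair that lie entirely in the interval by $s=1,\dots,Q$. Write
$$Z_s=Z_{s-1}+Y_s-o_s^++o_s^-,$$
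where $o_s^\pm$ are the amounts clipped at $\pm H$. The event $\{Q\ge s\}$ is determined before probe $s$, and $Y_s\in[-1,1]$ has conditional mean $g$. All these timers except the last expire within the interval, so
$$Q\le1+\tau/H,\qquad\sum_so_s^+\le1+\tau/H^2.\tag{4}$$
With $\lambda=\tau/(H^2\max\{g,1/H\})$, we claim that
$$\mathbb EQ\le3H^2+\lambda,\qquad g\,\mathbb EW\le13H^2+2\lambda.\tag{5}$$
For $g\le1/H$, this follows from (4) and $W\le\tau$.

**Step 2.** Let $g>1/H$. Summing the recursion gives $g\,\mathbb EQ\le2H+1+\tau/H^2$, which proves the first bound in (5).

Clipping does not increase $(H-Z)^2$. The conditional mean increment of this quantity is therefore at most $1-2g(H-Z_{s-1})$. Hence
$$2gH\;\mathbb E\,\#\{s\le Q:Z_{s-1}\le0\}\le4H^2+\mathbb EQ\le7H^2+\lambda.\tag{6}$$
By Hoeffding's lemma, the conditional mean of $e^{-gY_s}$ is at most $e^{-g^2/2}\le1$. Also,
$$e^{-gZ_s}\le e^{-g(Z_{s-1}+Y_s)}+ge^{-gH}o_s^+-ge^{gH}o_s^- .$$
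Summing gives $g\,\mathbb E\sum_so_s^-\le1+ge^{-2gH}\,\mathbb E\sum_so_s^+$. By (4) and $(gH)^2e^{-2gH}\le1$,
$$gH^2\,\mathbb E\sum_so_s^-\le2H^2+\lambda.\tag{7}$$
A timer set by a probe that began before the interval is at most $2H^2$. Thus
$$W\le2H^2+2H\big(1+\#\{s\le Q:Z_{s-1}\le0\}\big)+H^2\sum_so_s^- .$$
Together with (6) and (7), this proves (5).

**Step 3.** At most one further probe begins in the interval. The cost charged to this pair and interval is thus at most
$$2M(\mathbb EQ+1)+Mg\,\mathbb EW\le M(21H^2+4\lambda).$$
We have $g\ge\Delta$, $H\le2H_0$ and $\max\{\Delta H^2,H\}\ge L/H_0^2$. Summing over intervals and pairs gives $R_M\le\binom N2\,88M\Upsilon H_0^2$, as required. ∎

## V. The Lazy Joint Sampling Algorithm

### A. The LJS algorithm

Lazy Joint Sampling (LJS) monitors the arms by collision-free round robins. It takes joint samples only when its stored estimates look doubtful.

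The difficulty is that an estimate near the threshold of doubt could trigger joint sampling indefinitely. To prevent this, we arrange the epochs in a tree. Each epoch inherits its estimates from its parent and tests them with a looser tolerance than the parent used.

*Parameters.* Let $V=\lceil\log_2T\rceil$ and $\epsilon_j=2^{-j}$. Let $J$ be the least positive integer with $2^J>4/\Delta$ or $2^J\ge L^{1/3}$. Then $2^J\le\min\{8/\Delta,2L^{1/3}\}$ and $J\le V+1$. Define
$$\eta_{j,d}=\frac{\epsilon_j}{4d(d+1)},\qquad n_{j,d}=\lceil\eta_{j,d}^{-2}\ln(2NT)\rceil,$$
$$P=2N\sum_{j=1}^Jn_{j,V+1}\le C4^J\ln^5T,\qquad D=P+\lceil\sqrt{L\ln T}\,\rceil .$$

*Epochs.* The seed $U$ is uniform on $\{0,\dots,2^VD-1\}$. Epoch $m$ consists of the rounds $t$ with $\lfloor(t+U)/D\rfloor=m$. Its *height* is the largest $v\le V$ such that $2^v$ divides $m$. Its *parent* is epoch $m-2^v$.

At most two epochs lie only partly within the horizon, and in these player $k$ selects arm $k$. The other epochs of the horizon are called complete. A complete epoch is an *orphan* if its parent starts before round $1$. Every complete epoch of height $V$ is an orphan. The parent of a non-orphan has strictly greater height.

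*Cells.* A cell $(I,S)$ consists of an interval $I$ of player indices and a set $S$ of $|I|$ arms. Positions in $I$ and $S$ are counted in increasing order of index. To *split* a cell at level $j$ by a vector $x\in\mathbb R^S$, sort $S$ by decreasing $x$ and cut wherever consecutive values differ by more than $2\epsilon_j$. Assign the parts, in this order, to consecutive subintervals of $I$.

Player $k$ stores a list $x_1,\dots,x_q$ with $0\le q\le J$, which defines nested cells. Cell $c_0$ contains all $N$ players and all arms. The vector $x_j$ is indexed by the arms of $c_{j-1}$. Cell $c_j$ is the part containing $k$ when $c_{j-1}$ is split at level $j$ by $x_j$. The player's *default arm* is the arm of $c_q$ whose position equals its own. Norms below are maximum norms over the arms of the cell.

**Algorithm 2 (LJS, player $k$, complete epoch of height $v$).** Start from the list held at the end of the parent epoch, or from the empty list in an orphan. For $j=1,\dots,\min\{J,v+1\}$, put $d=v+2-j$, $\eta=\eta_{j,d}$, $n=n_{j,d}$ and $(I,S)=c_{j-1}$. Run two slots of $Nn$ rounds each.

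1. *Staggered slot.* Let $a$ be the position of $k$ in $I$. In round $s$ of the slot, select the arm of $S$ in position $a+s$ modulo $|S|$. Let $y$ average the first $n$ observations of each arm.
2. *Joint slot.* If $x_j$ is present and $\|y-x_j\|\le\epsilon_j/d-3\eta$, select the default arm throughout. Otherwise *sample jointly*, as follows.
   - In round $s$, select the arm of $S$ in position $s$ modulo $|S|$. Let $z$ average the first $n$ observations of each arm.
   - If $x_j$ is absent or $\|z-x_j\|>\epsilon_j/d-\eta$, set $x_j=z$ and delete all later entries.

These slots form the *tests* of the epoch and take at most $P$ rounds. In the remaining rounds, select the default arm.

### B. Analysis of LJS

We define $z$ from the rewards at its scheduled arms and times, whether or not the player samples jointly. Let $\mathcal G$ be the event that, in every complete epoch, every coordinate of every $y$ and $z$ is within $\eta$ of the corresponding average of the means. Each cell is determined before its slots begin. Hoeffding's inequality and a union bound over slots, players and arms give
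$$\mathbb P(\mathcal G^c)\le TN^2\cdot2(2NT)^{-2}\le1/T .$$

The *chain* of a complete epoch consists of the epoch and its successive parents, up to and including the first orphan. The epoch is *clean* if no breakpoint falls in the tests of any epoch of its chain. It is *calm* if no breakpoint falls from the first round of its parent through the last round of its own tests. Since round $1$ is a breakpoint, a calm epoch is not an orphan.

The lists are *consistent* if, whenever a player has a cell $c_j=(I,S)$, all players of $I$ agree on $x_1,\dots,x_{j+1}$, including on whether $x_{j+1}$ is present. In that case the deepest cells partition both the players and the arms, so the default arms are distinct.

**Lemma 5.** *On $\mathcal G$, consider a clean epoch of height $v$, and let $\mu$ be the mean vector during its tests. Then*

*(i) the lists are consistent throughout the epoch;*

*(ii) after the tests, every player has $\|x_j-\mu\|\le\epsilon_j/(v+2-j)$ for all $j\le\min\{J,v+1\}$;*

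*(iii) if the epoch is calm, nobody samples jointly and no list changes.*

*Proof.* We use induction along the chain. The initial lists are empty or inherited from a clean parent, so they are consistent.

At level $j$, the players of a cell $c_{j-1}$ have the same $x_j$ and the same $z$. If $x_j$ is absent, all of them store $z$. If $\|z-x_j\|>\epsilon_j/d-\eta$, then $\|y-z\|\le2\eta$ implies $\|y-x_j\|>\epsilon_j/d-3\eta$ for each of them. Again all of them sample jointly, store $z$ and delete later entries. In both cases the new error is at most $\eta$.

In the remaining case nobody changes $x_j$, and $\|x_j-\mu\|\le\|x_j-z\|+\eta\le\epsilon_j/d$. Later levels do not alter $x_j$. This proves (i) and (ii).

In a calm epoch, the parent had the same means and height at least $v+1$. By (ii) for the parent, $x_j$ is present and
$$\|x_j-\mu\|\le\epsilon_j/(d+1)=\epsilon_j/d-4\eta .$$
Hence $\|y-x_j\|\le\epsilon_j/d-3\eta$ at each level in turn, which proves (iii). ∎

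**Theorem 6.** *For every $M$, LJS satisfies*
$$\bar R_M\le C\Big(J\sqrt{\Upsilon T\ln T}+\min\{\Upsilon/\Delta^2,\ \Upsilon^{1/3}T^{2/3}\}\ln^6T\Big).$$

*Proof.* The event $\mathcal G^c$ and the incomplete epochs cost at most $M(1+2D)$. We bound the remaining regret on $\mathcal G$.

**Step 1: accurate cells.** Suppose the lists are consistent and $\|x_i-\mu\|\le\epsilon_i$ for all $i\le j$ and all players. Then every cut up to level $j$ agrees with the true order of the arms. The means within a level-$j$ cell differ by at most $2N\epsilon_j$. If $4\epsilon_j<\Delta$, these cells are singletons.

Consequently, if the players of each level-$j$ cell occupy distinct arms of that cell, then
$$\text{team }M\text{ loses at most }2NM\epsilon_j\,\mathbf 1\{4\epsilon_j\ge\Delta\}\text{ in that round.}\tag{8}$$

**Step 2: epochs that are not clean.** Over the choice of $U$, a given breakpoint falls in the tests of an epoch $m$ of height $v$ with probability at most $P/(2^vD)$. Only epochs $m,\dots,m+2^v-1$ can have $m$ in their chain, and they contain $2^vD$ rounds. Summing over heights and breakpoints, the expected cost is at most $M(V+1)P\Upsilon$.

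**Step 3: tests of epochs that are not calm.** For a fixed $v<V$, the ranges $[m-2^v,m]$ belonging to epochs $m$ of height $v$ are disjoint. At most one complete epoch has height $V$. Hence at most $(V+1)\Upsilon$ complete epochs are not calm. Their tests cost at most $M(V+1)P\Upsilon$.

**Step 4: staggered slots of clean, calm epochs.** By Lemma 5 and (8), the slot with indices $(j,d)$ costs at most
$$Nn_{j,d}\cdot2NM\epsilon_{j-1}\le C\,2^jd^4\ln T .$$
It occurs only at height $v=j+d-2$. The expected number of complete epochs of that height is at most $T/(2^vD)$. Since $\sum_dd^42^{-d}<\infty$, these slots cost at most $CJT\ln T/D$.

**Step 5: the remaining rounds.** These lie in clean epochs, either after the tests or in the joint slots of a calm epoch. In both cases all players use their default arms. Epochs that contain a breakpoint cost at most $M\Upsilon D$.

For any other clean epoch $m$, consider the aligned runs $\{i2^h,\dots,(i+1)2^h-1\}$ of epochs that contain $m$. Let $h\le J-1$ be maximal such that the run has no breakpoint. The first epoch $m_0$ of this run has height at least $h$. Every later epoch of the run, up to $m$, has its parent in the run and is calm.

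Thus $m_0$ lies in the chain of $m$. By Lemma 5(iii), the lists in use are those produced by $m_0$. By Lemma 5(ii), they are accurate through level $h+1$. So (8) applies with $j=h+1$.

If $h<J-1$, the run of length $2^{h+1}$ containing $m$ has a breakpoint. There are at most $2^{h+1}\Upsilon$ such epochs, so each such $h$ contributes at most $2NM\Upsilon D$.

If $h=J-1$, the loss is zero when $2^J>4/\Delta$. Otherwise $2^J\ge L^{1/3}$, and the total loss is at most $2NMT2^{-J}\le2NM\Upsilon4^J$.

Adding all contributions,
$$R_M\le C\big(\Upsilon P\ln T+J\Upsilon D+JT\ln T/D\big).$$
Substituting $D$ and the bounds on $P$, $J$ and $2^J$ completes the proof. ∎

**Remark 2** (*Comparison of J-CUSUM and LJS*). J-CUSUM is deterministic, like the algorithms of [1]. It improves their dependence on the gap from $\Delta^{-1}$ to $\Delta^{-1/2}$ and removes the logarithm. LJS uses one shared random integer, and the gap enters its square-root term only through $J\le\log_2(8/\Delta)$. Both rely on colliding players seeing the same reward. This reliance is necessary: by Theorem 3(iii), private noise raises the gap-free exponent of $T$ from $2/3$ to at least $3/4$.

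## VI. Conclusion and Future Directions

We determined, up to logarithmic factors, the minimax regret of non-communicating players who know their indices but not their number. The rate $T^{(1+\nu)/2}$ of [1] remains attainable down to gaps of order $T^{-(1-\nu)/4}$. For smaller gaps, the cost of reacting together dominates, and the rate rises to $T^{(2+\nu)/3}$.

We have not optimized the dependence on $N$ or the logarithms in the intermediate regime. It remains open whether that regime can be attained without a shared seed, and whether the same rates are possible when $\Upsilon$ and $\Delta$ are unknown.

## References

[1] L. Wei and V. Srivastava, "On distributed multi-player multiarmed bandit problems in abruptly changing environment," arXiv:1812.05165, 2018.

[2] Y. Gai and B. Krishnamachari, "Decentralized online learning algorithms for opportunistic spectrum access," arXiv:1104.0111, 2011.

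[3] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits – a musical chairs approach," *ICML*, 2016.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[5] S. Bubeck and T. Budzinski, "Coordination without communication: optimal regret in two players multi-armed bandits," *COLT*, 2020.

[6] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," *COLT*, 2021.

[7] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[8] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *COLT*, 2022.

[9] L. T. Liu, H. Mania, and M. I. Jordan, "Competing bandits in matching markets," *AISTATS*, 2020.

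[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, 2002.

[11] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

[12] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[13] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729, 2012.

[14] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.
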